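# Posterior Consistency of the Spatially Varying Single-layer Neural Network Prior without Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Wu and Kang (2025) established posterior consistency for scalar-on-image regression with a spatially varying single-layer neural network (SV-NN) prior. Their argument uses network approximation, metric entropy and uniformly consistent tests. We prove their theorem from two elementary estimates and a Gaussian integral, under weaker conditions and with an explicit bound. The proof uses the fact that the theorem measures error against unnormalized Lebesgue measure in growing dimension. We therefore give a second short argument, which makes no use of volume, for the stronger $L^1$ norm of the design distribution. It covers truths generated by a fixed measure on signal intensities, as well as a class of signals that persist as the resolution grows. A counterexample shows that the stronger conclusion cannot hold for all the truths covered by the first proof.

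## 1. Introduction

Scalar-on-image regression relates an outcome to an image that may have many more voxels than there are subjects. Kang et al. (2018) introduced the soft-thresholded Gaussian process as a prior for sparse and spatially coherent linear effects. Wu, Wu and Kang (2025), henceforth WWK, used this process for the input weights of a neural network. Their main result, Theorem 2, states that the posterior of the imaging effect function is consistent in $L^1$ as the sample size, the resolution and the network width grow together.

Consistency of Bayesian neural networks is usually proved with sieves of controlled entropy (Lee, 2000; Polson and Ročková, 2018; Zhu et al., 2026). WWK follow this route through six lemmas and a large support theorem. They rely on an approximation bound of Mhaskar (2020), a covering bound of Zhang (2002), Gaussian process results of Ghosal and Roy (2006) and Kang et al. (2018), and a general theorem of Choudhuri et al. (2004). We know of no other proof of their result. Prior mass alone suffices for fractional posteriors (Bhattacharya et al., 2019; Nguyen et al., 2026), but those arguments do not cover the ordinary posterior.

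The tools used here are classical. Bounding the marginal likelihood by integrating near the truth goes back to Schwartz (1965). Sets of sufficiently small prior mass are then negligible under the posterior; see Barron et al. (1999), and Castillo (2008) for the use of this fact in lower bounds. Uniform likelihood bounds take the place of tests in Shen and Wasserman (2001). Dimension-free Rademacher bounds for networks appear in Bartlett and Mendelson (2002). The device of repeating the units of a small network to bound prior mass is used by Vaintrob and Hänni (2026).

In this paper, we show that the theorem of WWK follows from two observations. First, the data inflate prior probabilities by at most $e^{O(n)}$ on average, outside an event of small probability. Second, the prior probability of an $L^1$ error above $\varepsilon$ is at most $\varepsilon^{-1}(C/p)^{p/2}$, because the images lie in a ball of fixed radius in $\mathbb R^p$. Since $n=O(p)$, consistency follows. The complete proof consists of Lemmas 1 and 2 and Section A.2.1, and it cites no outside result. The remaining results concern the stronger design norm, which WWK mention in a remark without proof.

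Section 2 recalls the model and the prior. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2. Method

### 2.1 Bayesian scalar-on-image regression

Let $m$ denote Lebesgue measure, and let $\mathcal S_1,\dots,\mathcal S_p$ partition a compact set $\mathcal B\subset\mathbb R^d$ of positive measure. The data $\mathbf D_n$ are independent triples $(Y_i,\mathbf X_i,\mathbf W_i)$, $i\le n$. The image $\mathbf X_i$ has law $Q$ on a compact set $\mathbb X\subset\mathbb R^p$. Given the predictors, $Y_i$ has density
$$
\exp\{y\eta-b(\eta)+A(y,\mathbf X_i,\mathbf W_i)\},\qquad \eta=\mathbf W_i^\top\boldsymbol\alpha+f(\mathbf X_i),
$$
and mean $b'(\eta)$. As in the theory of WWK, only $f$ is unknown.

Let $f^*$ be the true function, and put $\eta_i=\mathbf W_i^\top\boldsymbol\alpha+f^*(\mathbf X_i)$ and $t_i=f(\mathbf X_i)-f^*(\mathbf X_i)$. The log-likelihood ratio is
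$$
\ell_n(f)=\sum_{i=1}^n\{Y_it_i-b(\eta_i+t_i)+b(\eta_i)\}. \tag{1}
$$
We write $P$ and $E$ for probability and expectation under $f^*$. Thus $Ee^{\ell_n(f)}=1$ for each $f$.

### 2.2 Prior Specifications

For $\phi\in L^2(\mathcal B)$, let $\boldsymbol\beta(\phi)\in\mathbb R^p$ have coordinates $\int_{\mathcal S_j}\phi\,dm$. Under the SV-NN prior $\Pi$ with activation $h$,
$$
f(\mathbf X)=\frac1K\sum_{k=1}^K\zeta_k\,h\{\boldsymbol\beta(\phi_k)^\top\mathbf X\},\qquad
\phi_k=\operatorname{sgn}(\tilde\phi_k)(|\tilde\phi_k|-\upsilon)_+ .
$$
Here $\zeta_k\sim\mathcal N(0,\sigma_\zeta^2)$, and $\tilde\phi_k$ is a measurable centered Gaussian process with covariance kernel $\kappa\le\sigma_b^2$. All of these are independent. The posterior is
$$
\Pi(\mathcal A\mid\mathbf D_n)=Z_n^{-1}\int_{\mathcal A}e^{\ell_n}\,d\Pi,\qquad Z_n=\int e^{\ell_n}\,d\Pi .
$$

## 3. Theory

The quantities $p$, $K$, $\mathbb X$, $Q$, $f^*$ and the partition may depend on $n$. The domain $\mathcal B$, the functions $h,b,\kappa$ and the hyperparameters do not. The letter $C$ denotes constants independent of $n$. For a function $g$ on $\mathbb X$, write
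$$
\|g\|_\infty=\sup_{\mathbb X}|g|,\qquad \|g\|_1=\int_{\mathbb X}|g|\,dm,\qquad \|g\|_Q=\int|g|\,dQ .
$$
In the following conditions, $M$ is a constant independent of $n$.

**Condition A** *$f^*(\mathbf X)=\int h(\boldsymbol\beta^\top\mathbf X)\,\tau(d\boldsymbol\beta)$, where the signed measure $\tau$ is carried by $\{\|\boldsymbol\beta\|_2\le M\}$ and has total variation at most $M$.*

**Condition B** *$h$ is $M$-Lipschitz, and $b'$ is continuous and strictly increasing on $\mathbb R$.*

**Condition C** *$\|\mathbf X\|_2\le M$ on $\mathbb X$, and $E(Y_i^2\mid\mathbf X_i,\mathbf W_i)\le M$.*

**Condition D** *$\max_jm(\mathcal S_j)\le M/p$ and $n\le Mp$.*

Conditions B, C and D are contained in Conditions 3, 4, 5 and 7 of WWK. Condition A is contained in their Condition 1, where the compact set of weights is understood to be bounded uniformly in $p$. This is how WWK use it. Their proofs of Theorem 1 and Lemma 5 place $f^*$, for large $p$, in the class $\mathcal F_p$ whose weights are $\boldsymbol\beta(\phi)$ with $\sup|\phi|\le\sqrt p$. Such weights have norm at most $M$ by Condition D.

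We do not need the other assumptions of WWK, namely:

- $r$-admissibility of $\tau$, meaning an $r$-dimensional support and relative mass $O(\delta^r)$ on $\ell^1$ balls of radius $\delta$;
- continuity and piecewise smoothness of the true intensities, and smoothness of $b'$ and $\kappa$;
- a density for $Q$ that is bounded below, and cell diameters of order $p^{-1/d}$;
- $K^2=O(n^{1-\nu})$ for some $\nu\in(0,1)$.

### 3.1 Size of the Prior

Put
$$
G=\sum_{k=1}^K(\zeta_k^2+\|\tilde\phi_k\|_2^2),\qquad \bar\zeta=\frac1K\sum_{k=1}^K\zeta_k,\qquad U_\delta=\{\|f-f^*\|_\infty\le\delta\}.
$$

**Lemma 1** *Under Conditions A–D, there are constants $C$ and $C_0\ge1$ such that*
$$
\|f-h(0)\bar\zeta\|_\infty\le\frac{CG}{K\sqrt p},\qquad \int\|f-f^*\|_\infty\,d\Pi\le C_0 .
$$

The second bound is the only property of the prior used in the main theorem.

### 3.2 Posterior Consistency

The next lemma limits how much the data can increase a prior probability.

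**Lemma 2** *Under Conditions A–D, there are constants $C_1,C_2$ and events $\mathcal E_n$ with $P(\mathcal E_n^c)\le M/n$ such that, for $0<\delta\le2C_0$,*
$$
Z_n\ge e^{-C_1\delta n}\,\Pi(U_\delta)\quad\text{on }\mathcal E_n. \tag{2}
$$
*If $\Pi(U_\delta)>0$, every nonrandom measurable set $\mathcal A$ of parameters satisfies*
$$
E\,\Pi(\mathcal A\mid\mathbf D_n)\le\frac Mn+e^{C_1\delta n}\frac{\Pi(\mathcal A)}{\Pi(U_\delta)}. \tag{3}
$$
*In particular,*
$$
E\,\Pi(\mathcal A\mid\mathbf D_n)\le\frac Mn+e^{C_2n}\,\Pi(\mathcal A). \tag{4}
$$

**Theorem 1** *Under Conditions A–D, there is a constant $C$ such that, for every $K\ge1$ and $\varepsilon>0$,*
$$
E\,\Pi(\|f-f^*\|_1\ge\varepsilon\mid\mathbf D_n)\le\frac Mn+\frac1\varepsilon\Big(\frac Cp\Big)^{p/2}.
$$
*Hence $\Pi(\|f-f^*\|_1<\varepsilon\mid\mathbf D_n)\to1$ in probability as $n\to\infty$.*

Theorem 1 contains Theorem 2 of WWK, with the same model, prior and norm. The qualifier "$f\in\mathcal F$" in their statement names the space on which they regard the prior as defined. Our bound is uniform over the truths in Condition A and places no restriction on the width.

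WWK derive their results on region selection, Theorem 3 and Corollary 4, directly from $L^1$ consistency. These results therefore also hold under Conditions A–D.

### 3.3 Large Support and Consistency in the Design Norm

Because $m(\mathbb X)\to0$, a small value of $\|f-f^*\|_1$ says little about prediction. We now give an argument for $\|\cdot\|_Q$ in which volume plays no part.

**Condition E** *$K\to\infty$, $K=o(n)$, and $P(|\mathbf W_i^\top\boldsymbol\alpha|\le M\mid\mathbf X_i)\ge1/2$ almost surely.*

The requirements on $K$ are weaker than those of WWK. The last requirement holds for large $M$ if the $\mathbf W_i$ are bounded. It also holds if they have a fixed law and are independent of the images, as in Section A.1.2 of WWK.

Since $\Pi$ changes with $n$, we need large support in the quantitative form
$$
n^{-1}\log\Pi(U_\delta)\to0\quad\text{for every }\delta>0. \tag{5}
$$

**Lemma 3** *Assume Conditions A–E, and let $\tau_0$ be a finite signed measure on $L^2(\mathcal B)$ that does not depend on $n$. Then (5) holds in each of the following cases.*

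*(a) Fixed truth: $\tau$ is the image of $\tau_0$ under $\phi\mapsto\boldsymbol\beta(\phi)$.*

*(b) Amplified truth: $\tau$ is the image of $\tau_0$ under $\phi\mapsto\sqrt p\,\boldsymbol\beta(\phi)$, the activation is $h(t)=t_+$, and $K\sqrt p=o(n)$. Moreover, $\tau_0$ is carried by a bounded subset of the $L^2$ closure of the reproducing kernel Hilbert space $\mathbb H$ of $\kappa$.*

Case (a) is a single effect function observed at increasing resolution. Under the normalization in Condition C, such a function flattens to a constant as $p\to\infty$. Case (b) includes effects that remain of order one.

**Lemma 4** *There is $c_0>0$ such that $\Pi(G>t)\le2^Ke^{-c_0t}$ for all $t>0$.*

**Theorem 2** *Assume Conditions A–E. If the truth is as in Lemma 3, or more generally if (5) holds, then for every $\varepsilon>0$,*
$$
E\,\Pi(\|f-f^*\|_Q\ge\varepsilon\mid\mathbf D_n)\to0 .
$$

WWK assume that the density of $Q$ is bounded below, which gives $\|\cdot\|_1\le C\|\cdot\|_Q$. For a fixed truth, Theorem 2 is thus a second proof of their theorem, and it also proves their remark on the design norm. It does not extend to all sequences $f^*\in\mathcal F_p$.

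**Proposition 1** *There is a sequence of models satisfying Conditions 1–7 of WWK, with $f^*\in\mathcal F_p$, $K\to\infty$ and $Q$ uniform on $\mathbb X$, for which*
$$
E\,\Pi(\|f-f^*\|_Q<1/32\mid\mathbf D_n)\to0 .
$$

In this example $\|\cdot\|_Q=\|\cdot\|_1/m(\mathbb X)$. At the generality of Theorem 1, the conclusion therefore becomes false once the volume factor is removed.

## 4. Conclusion

The consistency theorem of WWK follows from a first moment of the prior, a lower bound on the marginal likelihood and the volume of a ball. For the design norm, a prior mass estimate and one Rademacher bound suffice. Neither argument needs covering numbers, tests or smooth sample paths, and both use only two moments of the response. Like the original theorem, both assume that the Euclidean norm of the image stays bounded. We make no claim for images with norm of order $\sqrt p$.

## Appendix A. Proofs

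### A.1 Proof of Lemmas

#### A.1.1 Proof of Lemma 1

By the Cauchy–Schwarz inequality and Condition D,
$$
\|\boldsymbol\beta(\phi)\|_2^2\le\sum_jm(\mathcal S_j)\int_{\mathcal S_j}\phi^2\,dm\le\frac Mp\|\phi\|_2^2. \tag{6}
$$
Since $|\phi_k|\le|\tilde\phi_k|$, Conditions B and C give
$$
\|f-h(0)\bar\zeta\|_\infty\le\frac{M^{5/2}}{K\sqrt p}\sum_k|\zeta_k|\,\|\tilde\phi_k\|_2\le\frac{CG}{K\sqrt p}.
$$
The second claim follows from this and the three bounds
$$
\int G\,d\Pi\le K\{\sigma_\zeta^2+\sigma_b^2m(\mathcal B)\},\qquad \int|\bar\zeta|\,d\Pi\le\sigma_\zeta,\qquad \|f^*\|_\infty\le M(|h(0)|+M^3).\qquad\blacksquare
$$

#### A.1.2 Proof of Lemma 2

The set $I=\{\eta:|b'(\eta)|\le\sqrt M\}$ is an interval. It contains every $\eta_i$ almost surely, because $b'(\eta_i)$ is the conditional mean of $Y_i$. The enlargement $I+[-2C_0,2C_0]$ differs from $I$ by a bounded set, so $|b'|$ is bounded on it by a constant $C$. By (1) and the mean value theorem,
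$$
\ell_n(f)\ge-\delta\sum_i(|Y_i|+C)\qquad\text{on }U_\delta .
$$
Let $\mathcal E_n=\{\sum_i|Y_i|\le(\sqrt M+1)n\}$. Chebyshev's inequality gives $P(\mathcal E_n^c)\le M/n$. Integrating $e^{\ell_n}$ over $U_\delta$ gives (2).

To obtain (3), bound the posterior by $1$ outside $\mathcal E_n$. On $\mathcal E_n$, use (2) and the identity $E\int_{\mathcal A}e^{\ell_n}d\Pi=\Pi(\mathcal A)$.

Finally, $\Pi(U_{2C_0})\ge1/2$ by Lemma 1 and Markov's inequality. Taking $\delta=2C_0$ in (3) gives (4). ∎

#### A.1.3 Proof of Lemma 3

Fix $\delta>0$; constants may depend on $\delta$ and $\tau_0$. Choose $R$ with $\Pi(\|\tilde\phi_1\|_2\le R)\ge1/2$.

(a) Let $z=\tau_0(L^2(\mathcal B))$. By (6), Condition A and dominated convergence,
$$
\|f^*-h(0)z\|_\infty\le M^2\int\min\{M,\sqrt{M/p}\,\|\phi\|_2\}\,|\tau_0|(d\phi)\to0 .
$$
Consider the event that $|\zeta_k-z|\le\delta/(2+2|h(0)|)$ and $\|\tilde\phi_k\|_2\le R$ for all $k$. Its prior probability is at least $e^{-CK}=e^{-o(n)}$. On this event $G\le CK$, so Lemma 1 gives $\|f-h(0)z\|_\infty\le\delta/2+C/\sqrt p$. The event is therefore contained in $U_\delta$ for large $n$.

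(b) Put $N_\phi(\mathbf X)=\{\sqrt p\,\boldsymbol\beta(\phi)^\top\mathbf X\}_+$, so that $f^*=\int N_\phi\,\tau_0(d\phi)$. We have $N_0=0$, and (6) gives
$$
\|N_\phi-N_{\phi'}\|_\infty\le C\|\phi-\phi'\|_2 .
$$
By separability, finitely many arbitrarily small balls centered in $\mathbb H$ carry all but an arbitrarily small part of $|\tau_0|$. Make these balls disjoint, move their masses to their centers, and discard the rest, on which $N_\phi$ is uniformly bounded. This yields $z_1,\dots,z_J\in\mathbb R$ and $g_1,\dots,g_J\in\mathbb H$, independent of $n$, with
$$
\Big\|f^*-\frac1J\sum_{j=1}^Jz_jN_{g_j}\Big\|_\infty\le\frac\delta2 .
$$

Extend $(z_j,g_j)$ periodically in $j$ and set $\lambda=p^{1/4}$. Consider the event that $|\zeta_k-\lambda z_k|\le1$ and $\|\tilde\phi_k-\lambda g_k\|_2\le R$ for all $k$. On it, $\|\phi_k/\lambda-g_k\|_2\le C/\lambda$, since $|\phi_k-\tilde\phi_k|\le\upsilon$. By homogeneity of $h$,
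$$
f=\frac1K\sum_{k=1}^K\frac{\zeta_k}\lambda N_{\phi_k/\lambda}=\frac1J\sum_{j=1}^Jz_jN_{g_j}+O(\lambda^{-1}+K^{-1})
$$
uniformly on $\mathbb X$. The event is thus contained in $U_\delta$ for large $n$.

We bound its probability by the Gaussian shift inequality (van der Vaart and van Zanten, 2008, Lemma 5.2). For a centered Gaussian law $\mu$ on a separable Banach space, a symmetric Borel set $S$, and $g$ in the reproducing kernel Hilbert space of $\mu$, it states that $\mu(g+S)\ge e^{-\|g\|_{\mathbb H}^2/2}\mu(S)$. Applied to each $\zeta_k$ and $\tilde\phi_k$, it gives probability at least $e^{-CK\lambda^2}=e^{-o(n)}$. ∎

#### A.1.4 Proof of Lemma 4

Take $c_0^{-1}=4\max\{\sigma_\zeta^2,\sigma_b^2m(\mathcal B)\}$. The function $e^{x^2}$ has mean at most $\sqrt2$ under a centered normal law of variance at most $1/4$. By Jensen's inequality,
$$
e^{c_0\|\tilde\phi_k\|_2^2}\le\frac1{m(\mathcal B)}\int_{\mathcal B}e^{c_0m(\mathcal B)\tilde\phi_k(s)^2}\,m(ds).
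$$
Each of the $2K$ independent factors of $e^{c_0G}$ therefore has prior mean at most $\sqrt2$. Markov's inequality gives the claim. ∎

### A.2 Proof of Theorems and Proposition

#### A.2.1 Proof of Theorem 1

Since $\mathbb X$ lies in the ball of radius $M$,
$$
m(\mathbb X)\le\int_{\mathbb R^p}e^{p(1-\|x\|_2^2/M^2)}\,dx=\Big(\frac{\pi e^2M^2}p\Big)^{p/2}.
$$
Let $\mathcal A=\{\|f-f^*\|_1\ge\varepsilon\}$. As $\|f-f^*\|_1\le m(\mathbb X)\|f-f^*\|_\infty$, Lemma 1 and Markov's inequality give $\Pi(\mathcal A)\le C_0m(\mathbb X)/\varepsilon$. By (4) and $n\le Mp$,
$$
E\,\Pi(\mathcal A\mid\mathbf D_n)\le\frac Mn+\frac{C_0}\varepsilon\,e^{C_2Mp}\Big(\frac{\pi e^2M^2}p\Big)^{p/2}\le\frac Mn+\frac1\varepsilon\Big(\frac Cp\Big)^{p/2}.
$$
This tends to zero because $p\ge n/M\to\infty$. ∎

#### A.2.2 Proof of Theorem 2

We use two standard inequalities, in which the $\rho_i$ are independent uniform signs, independent of everything else.

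*Symmetrization* (van der Vaart and Wellner, 1996, Lemma 2.3.6). Independent integrable processes $F_i$ on a countable index set satisfy
$$
E\sup\Big|\sum_i(F_i-EF_i)\Big|\le2E\sup\Big|\sum_i\rho_iF_i\Big|.
$$

*Contraction* (Ledoux and Talagrand, 1991, Theorem 4.12, with coordinates rescaled). If $\mathcal T\subset\mathbb R^n$ is bounded and $v_i$ is $L_i$-Lipschitz with $v_i(0)=0$, then
$$
E\sup_{t\in\mathcal T}\Big|\sum_i\rho_iv_i(t_i)\Big|\le2E\sup_{t\in\mathcal T}\Big|\sum_i\rho_iL_it_i\Big|.
$$

The processes below are continuous in finitely many network weights, so their suprema may be taken over countable sets.

*Step 1: bounding the weights.* By (3) with $\delta$ small, Lemma 4, (5) and $K=o(n)$, we have $E\,\Pi(G>n\mid\mathbf D_n)\to0$.

On $\{G\le n\}$, inequality (6) and $n\le Mp$ give $\|\boldsymbol\beta(\phi_k)\|_2\le M$. Also $K^{-1}\sum_k|\zeta_k|\le\sqrt{n/K}$. Hence $f-f^*$ is the integral of $h(\boldsymbol\beta^\top\mathbf X)$ against a signed measure on $\{\|\boldsymbol\beta\|_2\le M\}$ with total variation at most
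$$
V=\sqrt{n/K}+M=o(\sqrt n).
$$

*Step 2: a Lipschitz upper bound for the log-likelihood.* Let $T=M+\sup_n\|f^*\|_\infty$ and
$$
a=\min_{|\eta|\le T+\varepsilon/2}\{b'(\eta+\varepsilon/2)-b'(\eta)\}>0 .
$$
The quantity $b(\eta+t)-b(\eta)-tb'(\eta)=\int_0^t\{b'(\eta+s)-b'(\eta)\}\,ds$ is always nonnegative. When $|\eta|\le T$, it is at least $a(|t|-\varepsilon/2)_+$. With $\xi_i=Y_i-b'(\eta_i)$, equation (1) therefore gives
$$
\ell_n(f)\le\sum_iu_i(t_i),\qquad u_i(t)=\xi_it-a\,\mathbf 1\{|\eta_i|\le T\}\,(|t|-\varepsilon/2)_+ .
$$
The residual $\xi_i$ has conditional mean zero, and $P(|\eta_i|\le T\mid\mathbf X_i)\ge1/2$. Thus
$$
Eu_i(t_i)\le-a\varepsilon/4\qquad\text{whenever }\|f-f^*\|_Q\ge\varepsilon. \tag{7}
$$
Moreover, $u_i(0)=0$ and $u_i$ is Lipschitz with constant $L_i=|\xi_i|+a$, where $EL_i^2\le2M+2a^2$.

*Step 3: the fluctuation.* Let $\Gamma=\sup_{G\le n}|\sum_i\{u_i(t_i)-Eu_i(t_i)\}|$. Then
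$$
\begin{aligned}
E\Gamma&\le4E\sup_{G\le n}\Big|\sum_i\rho_iL_it_i\Big|\\
&\le4V\,E\sup_{\|\boldsymbol\beta\|_2\le M}\Big|\sum_i\rho_iL_ih(\boldsymbol\beta^\top\mathbf X_i)\Big|\\
&\le4V\Big\{|h(0)|\,E\Big|\sum_i\rho_iL_i\Big|+2M^2E\Big\|\sum_i\rho_iL_i\mathbf X_i\Big\|_2\Big\}\\
&\le CV\sqrt n=o(n).
\end{aligned}
$$
The first line uses symmetrization and then contraction, conditionally on the data. The second uses Step 1. The third is contraction for $v_i=L_i\{h-h(0)\}$. The fourth follows by computing second moments.

With probability tending to one, $\mathcal E_n$ occurs and $\Gamma\le a\varepsilon n/8$. In that case (2) and (7) give
$$
\Pi(G\le n,\ \|f-f^*\|_Q\ge\varepsilon\mid\mathbf D_n)\le\frac{e^{-a\varepsilon n/8+C_1\delta n}}{\Pi(U_\delta)}.
$$
For small $\delta$ this tends to zero by (5). Together with Step 1, this proves the theorem. ∎

#### A.2.3 Proof of Proposition 1

Take logistic regression with $\boldsymbol\alpha=0$, $h(t)=t_+$ and $\kappa(s,s')=e^{-(s-s')^2}$. Divide $\mathcal B=[0,1]$ into $p=n^2$ equal intervals, and let $K=\lfloor n^{1/4}\rfloor$.

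Put $g(s)=s(1-s)$ and $\boldsymbol\beta_0=\sqrt p\,\boldsymbol\beta(g)$. Then $\|\boldsymbol\beta_0\|_1=\sqrt p/6$, and hence $\|\boldsymbol\beta_0\|_2\ge1/6$. Let $\tau$ be the uniform probability measure on the segment from $\boldsymbol\beta_0$ to $2\boldsymbol\beta_0$. An $\ell^1$ ball of radius $\delta$ has $\tau$-mass at most $12\delta$, so $\tau$ is $1$-admissible. The corresponding intensities are smooth, positive exactly on $(0,1)$, and bounded by $\sqrt p/2$. In particular, $f^*\in\mathcal F_p$.

With $\mathbf u=\boldsymbol\beta_0/\|\boldsymbol\beta_0\|_2$, let $Q$ be uniform on the cylinder
$$
\mathbb X=\{t\mathbf u+\mathbf v:\ |t|\le1,\ \mathbf v\perp\mathbf u,\ \|\mathbf v\|_2\le1\}.
$$
Here $\|\mathbf X\|_2\le\sqrt2$, and the density $1/m(\mathbb X)$ is bounded below uniformly in $p$. All the conditions of WWK now hold.

The variable $\mathbf u^\top\mathbf X$ is uniform on $[-1,1]$, and $f^*(\mathbf X)=\tfrac32(\boldsymbol\beta_0^\top\mathbf X)_+$. Therefore
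$$
\|f^*\|_Q=\tfrac38\|\boldsymbol\beta_0\|_2\ge\tfrac1{16}.
$$
If $\|f-f^*\|_Q<1/32$, then $\|f\|_\infty>1/32$. Since $h(0)=0$, Lemma 1 forces $G>cK\sqrt p=cKn$ for a constant $c>0$. By (4) and Lemma 4, the expected posterior probability of this event is at most
$$
M/n+2^Ke^{C_2n-c_0cKn}\to0.\qquad\blacksquare
$$
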